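# Rigidity of the Meixner class in non-commuting variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich proved that the Boolean and free Meixner classes coincide, both being defined by generating functions of resolvent type. We show that for faithful states in at least two non-commuting variables, the resolvent need not be assumed. Let $f$ be a formal power series whose coefficients of positive degree are all non-zero. If the orthogonal polynomials of such a state have a generating function of Boolean type, $f(\mathbf x\cdot\mathbf U(\mathbf z))A(\mathbf z)$, or of free type, $f(\mathbf x\cdot\mathbf U(\mathbf z)+W(\mathbf z))$, then they are free Sheffer polynomials. For the common generalization $f(\mathbf x\cdot\mathbf U+W)A$, the series $f$ must be rational, and the polynomials are free Sheffer up to additive constants in degrees one and two. We list the resulting states with zero means and identity covariance.

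## 1. Introduction

In 1934, Meixner [Mei34] found all orthogonal polynomials with an exponential generating function $\exp(xU(z))A(z)$. The factor $A$ can be moved inside the exponential, so there are two natural ways to replace $\exp$ by another power series $f$, which we call the *kernel*. They are the Boas–Buck form $f(xU(z))A(z)$ [BB56] and the form $f(xU(z)+W(z))$ studied in [Ans11]. Both lead beyond Meixner's list. For the first form, see Chihara [Chi68] on the case $U(z)=z$ and Demni [Dem09] on the kernels $(1-t)^{-\lambda}$. The second form with $U(z)=z$ gives the Hermite and ultraspherical polynomials and the Chebyshev polynomials of the first kind [Ans11, MZ16].

In non-commuting variables, the theory has been developed for the resolvent kernel $(1-t)^{-1}$. Anshelevich introduced the multivariate free Sheffer polynomials in [Ans04]. He described the orthogonal ones, and the corresponding *free Meixner states*, in [Ans08, Ans07]. In [Ans09a] he defined their Boolean counterparts and proved the identity
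$$
(1-\mathbf x\cdot\mathbf V)^{-1}(1-\eta(\mathbf V))=(1-\mathbf x\cdot\mathbf U+R(\mathbf U))^{-1},\qquad \mathbf V=(1+R(\mathbf U))^{-1}\mathbf U,\tag{1}
$$
where $\eta$ and $R$ are the Boolean and free cumulant generating functions. Hence the Boolean and free Meixner classes are the same. The resolvent also appears in the conditionally free theory [Ans09b] and in the infinite-dimensional theories of [BL11, AM21]. We know of no earlier treatment of general kernels in non-commuting variables.

Here we consider all generating functions of the form
$$
\sum_u f_{|u|}P_u(\mathbf x)z_u=f\bigl(\mathbf x\cdot\mathbf U(\mathbf z)+W(\mathbf z)\bigr)A(\mathbf z),\qquad f(t)=\sum_{n\ge0}f_nt^n,\tag{2}
$$
with $f_n\neq0$ for $n\ge1$. The left side of (1) is of *Boolean type*, meaning $W=0$. The right side is of *free type*, meaning $A=1$. For a general kernel no identity like (1) is available.

Our main result, Theorem 2, says that the coincidence of the Meixner classes survives. For faithful states in $d\ge2$ variables, the class of Boolean type and the class of free type, each taken over all kernels, are equal. Both are already exhausted by the resolvent. We only require polynomials of different degrees to be orthogonal.

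Under the same hypotheses, Theorem 1 describes all orthogonal families of the form (2). The kernel must be rational, with denominator of degree at most two. Thus the exponential, the logarithm, and $(1-t)^{-\lambda}$ for $\lambda\ne1,2$ give no examples. The class of states is strictly larger than in Theorem 2, and Theorem 3 lists its members with zero means and identity covariance. Unlike (1), these results need both $d\ge2$ and faithfulness, as Example 3 shows.

As in one variable (see [Ans11]), we begin by inserting the leading terms of the polynomials into the three-term recursion. The new step is that for $d\ge2$, a marker placed inside a long word separates what an operator does on its two sides. One identity then splits into several.

Section 2 fixes notation. In Section 3 we show that orthogonality forces the coefficients of the polynomials to stabilize. Section 4 contains the theorems and examples. The splitting lemma is proved in the appendix.

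## 2. Preliminaries

Throughout, $d\ge2$.

**2.1. Words and power series.** Let $\mathbf x,\mathbf z$ be $d$-tuples of non-commuting indeterminates, with every $x_i$ commuting with every $z_j$. For a word $u$ of length $|u|=n$ in the letters $1,\dots,d$ and a tuple $\mathbf V$, put $V_u=V_{u(1)}\cdots V_{u(n)}$. The homogeneous part of degree $n$ of a series $g(\mathbf z)$ is $[g]_n$, and the *order* of $g$ is the least $n$ with $[g]_n\ne0$. The left derivatives are given by $D_i1=0$ and $D_i(z_jg)=\delta_{ij}g$.

Let $\mathcal H=\mathbb C^d$, with basis $e_1,\dots,e_d$ and identity operator $I$. Let $\mathcal F=\bigoplus_{n\ge0}\mathcal H^{\otimes n}$, with basis $\{e_u\}$. We identify $e_u$ with $x_u$, and a series $\sum g_uz_u$ with the functional $e_u\mapsto g_u$. For an operator $\Theta$ on $\mathcal F$, the coefficient of $e_{u'}$ in $\Theta e_u$ is denoted $\Theta(u',u)$.

A *monic family* consists of polynomials $P_u=x_u+(\text{terms of lower degree})$. It is encoded by the operator $\Pi e_u=P_u$, and also by the series $h_u$ defined through
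$$\sum_uP_u(\mathbf x)z_u=\sum_ux_uh_u(\mathbf z).$$
We call it *Sheffer* if this sum equals $(1-\mathbf x\cdot\mathbf V)^{-1}F$, where $V_i=z_i+(\text{higher terms})$ and $F(0)=1$. Equivalently, $h_u=V_uF$ for all $u$. These are the Boolean Sheffer families, and by (1) also the free Sheffer families.

**2.2. States and orthogonal polynomials.** Give $\mathbb C\langle\mathbf x\rangle$ the involution $x_i^*=x_i$. A state $\varphi$ is *faithful* if $\varphi[p^*p]>0$ for $p\ne0$. Its *orthogonal polynomials* are the unique monic family in which polynomials of different degrees are orthogonal; in [Ans08] they are called pseudo-orthogonal. If all the $P_u$ are mutually orthogonal, $\varphi$ is said to have a MOPS. A free Meixner state is one with zero means, identity covariance, and a MOPS which is Sheffer.

Let $\varphi$ be faithful, and transfer its inner product to $\mathcal F$ by $\Pi$. Multiplication by $x_i$ is symmetric, so
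$$x_i\,\Pi\zeta=\Pi(\ell_i+\tau_i+a_i)\zeta .$$
Here $\ell_i\zeta=e_i\otimes\zeta$, the operator $\tau_i$ is self-adjoint and preserves length, and $a_i$ is the adjoint of $\ell_i$. For $n\ge1$, the maps $\ell_i:\mathcal H^{\otimes(n-1)}\to\mathcal H^{\otimes n}$ are injective, and $\mathcal H^{\otimes n}$ is the direct sum of their ranges. Hence on $\mathcal H^{\otimes n}$,
$$
a_i\text{ maps onto }\mathcal H^{\otimes(n-1)},\qquad\bigcap_i\ker a_i=0,\qquad \ker a_1+\ker a_2=\mathcal H^{\otimes n}.\tag{3}
$$
For a series $g$, put $J_ig=g\circ(\ell_i+\tau_i+a_i)$. The recursion becomes
$$
J_ih_{ju}=\delta_{ij}h_u,\qquad J_ih_\emptyset=0.\tag{4}
$$

**Lemma 1.**

(a) *If $g(0)=0$ and $J_ig=0$ for all $i$, then $g=0$.*

(b) *If $g$ is a non-zero polynomial, then $\deg J_ig=\deg g+1$. In particular, no $h_u$ is a polynomial.*

*Proof.* The part of $J_i$ which lowers degree is $D_i$, and this gives (a). The part which raises degree is the transpose of $a_i$, which is injective by (3). Finally, by (4) every $h_u$ is annihilated by some $J_i$. ∎

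**2.3. Local operators.** For $\theta:\mathcal H^{\otimes p}\to\mathcal H^{\otimes q}$ and an operator $\Theta$ on $\mathcal F$, the operator $\theta\otimes\Theta$ applies $\theta$ to the first $p$ letters and $\Theta$ to the rest. It is zero on shorter tensors. Put
$$\sigma\Theta=I\otimes\Theta,\qquad\Sigma\Theta=\sum_{k\ge0}\sigma^k\Theta,$$
so that $(1-\sigma)\Sigma\Theta=\Theta$.

If $q<p$, we write simply $\theta$ for $\theta\otimes1$, and call this operator *local*. Two local operators are identified if they agree on long tensors. The *depth* of a non-zero local operator is the least $p$ for which it has such a representation.

**Lemma 2.**

(a) *Let $b$ be a functional on $\mathcal H^{\otimes k}$, $k\ge1$. If $b=\sigma\Theta$ on $\mathcal H^{\otimes n}$ for some $n>k$, then $b=0$.*

(b) *If $\theta\ne0$ is local of depth $p$, then $\sigma\theta$ and $\theta-\sigma\theta$ have depth $p+1$.*

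*Proof.* (a) Suppose $b(e_u)\neq0$, and apply both sides to $e_u\otimes e_j^{\otimes(n-k)}$ with $j\ne u(1)$. The left side is non-zero and begins with $e_j$. The right side begins with $e_{u(1)}$.

(b) Suppose $\sigma\theta$ is represented on $p'$ letters. By (a), the representing map has at least one output letter. Fixing its first input and first output letters to be $1$ represents $\theta$ on $p'-1$ letters. So $p'\ge p+1$, and both claims follow. ∎

Fix the word $\omega=(112)^9\,11$. For operators which lower length by the same positive amount, write $\Theta\sim\Theta'$ if
$$\Theta(u'\omega,u\omega)=\Theta'(u'\omega,u\omega)\quad\text{for all sufficiently long }u\text{ and all }u'.$$

**Lemma 3.**

(a) *The map $\sigma$ preserves $\sim$, and equivalent local operators are equal. Hence if $\theta,\beta$ are local and $\Sigma\theta\sim\beta$, then $\theta=\beta-\sigma\beta$.*

(b) *If $\psi\ne0$ and $\psi\otimes\Theta$ is equivalent to a local operator, then so is $\Theta$.*

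(c) *Let $\Theta$ lower length by $k$, and suppose $\Theta=\theta+\sigma\Theta$ on all lengths greater than $k$, where $\theta:\mathcal H^{\otimes(k+1)}\to\mathcal H$. If $\Theta(\omega v',\omega v)=0$ for all $v,v'$, then $\Theta$ is the local operator given by a functional on $\mathcal H^{\otimes k}$.*

*Proof.* Part (a) is immediate. For (b), fix the initial letters of the input and output so as to select a non-zero entry of $\psi$.

For (c), on $e_{\omega v}$ with $|v|\ge k$ we have $\Theta=\sum_{j<|\omega|}\sigma^j\theta+\sigma^{|\omega|}\Theta$. The first sum maps the first $|\omega|+k$ letters to $|\omega|$ letters. So its $(\omega v',\omega v)$ entry is $-b(v',v)$ for a fixed functional $b$ on $\mathcal H^{\otimes k}$. The corresponding entry of the last term is $\Theta(v',v)$. Thus $\Theta=b$. ∎

## 3. Generalized Sheffer polynomials

**3.1. Definition and expansion.**

**Definition 1.** A *kernel* is a series $f$ with $f_n\ne0$ for $n\ge1$. A monic family is a *generalized Sheffer family* if it satisfies (2) for some kernel $f$ and complex series with $U_i=z_i+(\text{higher terms})$, $W(0)=0$ and $A(0)=1$.

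Put $L=\mathbf x\cdot\mathbf U+W$. A factor on the left gives nothing new, since $A'f(L)A=f(A'LA'^{-1})A'A$.

For the rest of this section, $\{P_u\}$ satisfies (2) and consists of the orthogonal polynomials of a faithful state.

If $[W]_1=\mathbf m\cdot\mathbf z$, then $L=(\mathbf x+\mathbf m)\cdot\mathbf U+(W-\mathbf m\cdot\mathbf U)$. Using $\mathbf x+\mathbf m$ as the variables, we may therefore assume that $[W]_1=0$. This translation preserves the class of Sheffer families. It only changes $\tau_i$ by a complex scalar, so $\tau_i$ remains normal.

Let $\mathbf U^t=\mathbf U(t\mathbf z)/t$, $W^t=W(t\mathbf z)/t$ and $A^t=A(t\mathbf z)$. Let $Q$ be the operator, with entries in $\mathbb C[t]$, of the Sheffer family
$$
(1-\mathbf x\cdot\mathbf U^t-W^t)^{-1}A^t=(1-\mathbf x\cdot\mathbf V^t)^{-1}F^t,\tag{5}
$$
where $\mathbf V^t=(1-W^t)^{-1}\mathbf U^t$ and $F^t=(1-W^t)^{-1}A^t$.

Explicitly, $Qe_u$ is a sum over the ways to cut $u$ into consecutive blocks. To the last block, which may be empty, one applies the functional $A^t$. To each other block one applies either the functional $W^t$ or the map $\zeta\mapsto\sum_iU^t_i(\zeta)e_i$. Let $Q^0$ be the same operator with $A$ replaced by $1$. Let $Q_k$ and $Q^0_k$ be the parts which lower length by $k$. They have degree at most $k$ in $t$.

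For $n\ge1$, define a functional on $\mathbb C[t]$ by $\lambda_n[t^j]=f_{n-j}/f_n$, with $f_j=0$ for $j<0$. The contribution of $L^m$ to degree $n$ in (5) carries the factor $t^{n-m}$. Therefore $\Pi=\lambda_n[Q]$ on $\mathcal H^{\otimes n}$. Put
$$\Pi^n_k=\lambda_n[Q_k],\qquad r_n=f_{n-1}/f_n,\qquad \varepsilon_n=r_n-r_{n-1},\qquad s_n=r_nr_{n-1},$$
where $\Pi_k^n$ is regarded as an operator on all of $\mathcal F$. For $n\ge2$ we have $r_n\ne0$ and $\lambda_n[tp]=r_n\lambda_{n-1}[p]$.

Let $\mu:\mathcal H^{\otimes2}\to\mathcal H$ and $\nu:\mathcal H^{\otimes3}\to\mathcal H$ be the maps given by the quadratic and cubic parts of $\mathbf U$. Let $w=[W]_2$ and $\alpha=[A]_1$. Then
$$Q_1=tM,\qquad Q_2=tS+t^2N,\qquad Q^0_1=tK,\qquad Q_2^0=tS+t^2N^0 .$$
Inspection of the first block gives
$$
\begin{gathered}
K=\Sigma\mu,\qquad S=\Sigma w,\qquad N^0=\Sigma(\nu+\mu\otimes K),\\
M=\mu+\sigma M,\qquad N=\nu+\mu\otimes M+\sigma N .
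\end{gathered}\tag{6}
$$
The last two identities hold on lengths at least $2$ and $3$ respectively, and $M=\alpha$ on $\mathcal H$. By Lemmas 2(b) and 3(a), $S$ is equivalent to a local operator only if $w=0$.

For $\zeta\in\mathcal H^{\otimes n}$, put $\tau^{(n)}(e_i\otimes\zeta)=\tau_i\zeta$ and $a^{(n)}(e_i\otimes\zeta)=a_i\zeta$. The recursion says that on $\mathcal H^{\otimes(n+1)}$,
$$
\sigma\Pi_k^n-\Pi_k^{n+1}=\Pi^n_{k-1}\tau^{(n)}+\Pi^{n-1}_{k-2}a^{(n)}.\tag{7}
$$
Take $k=1,2$ and use $M\mu=\mu^2+\mu\otimes M$. For $n\ge2$ we obtain
$$
\tau^{(n)}=-r_{n+1}\mu-\varepsilon_{n+1}\sigma M,\tag{8}
$$
$$
a^{(n)}=-r_{n+1}w-s_{n+1}(\nu-\mu^2)+r_n\varepsilon_{n+1}\,\mu\,\sigma(M)+\sigma Y_n,\tag{9}
$$
where $Y_n=\Pi_2^n-\Pi_2^{n+1}+r_n\varepsilon_{n+1}M^2$. It follows that
$$
w\neq0\quad\text{or}\quad\nu\ne\mu^2.\tag{10}
$$
Indeed, otherwise all the $a_i$ vanish on $\ker M\cap\ker Y_n\subset\mathcal H^{\otimes n}$. This space has dimension at least $d^n-d^{n-1}-d^{n-2}>0$, contrary to (3).

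**3.2. The leading terms.** We write $\boxtimes$ for tensor products of operators on $\mathcal F\otimes\mathcal F$. In (7), substitute
$$\tau^{(n)}=\sigma\Pi_1^n-\Pi_1^{n+1},\qquad a^{(n)}=\sigma\Pi_2^n-\Pi_2^{n+1}-\Pi_1^n\tau^{(n)}.$$
To *split* the resulting expression means to replace every factor according to the rules
$$\Pi^m_l\ \mapsto\sum_{i+j=l}\lambda_m[Q_i^0\boxtimes Q_j],\qquad\sigma\Pi^m_l\ \mapsto\sum_{i+j=l}\lambda_m[\sigma Q_i^0\boxtimes Q_j].$$
A term has *bidegree* $(i,j)$ if it lowers the two lengths by $i$ and $j$.

**Lemma 4.** *Let $k\in\{3,4\}$, and fix words $v,v'$ with $|v|-|v'|=k-2$. Split both sides of (7), keep the parts of bidegree $(2,k-2)$, and take the $(\omega v',\omega v)$ entry of the second factor. For all large $n$, the two resulting operators on $\mathcal F$ are equivalent.*

The proof is in the appendix.

**Proposition 1.** *The operators $\Pi_1^n$ and $\Pi_2^n$ are independent of $n$ for large $n$.*

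*Proof.* This is clear whenever $\varepsilon_n=0$ for large $n$. We will use the fact that the kernel of a normal operator is the orthogonal complement of its range.

*Step 1. Suppose $\mu=\beta-\sigma\beta$ for a functional $\beta$ on $\mathcal H$, possibly zero.* On $\mathcal H^{\otimes n}$ we have $M=\beta+\sigma^{n-1}(\alpha-\beta)$. By (8),
$$\tau_i=-r_{n+1}\beta(e_i)+\ell_iY,\qquad Y=r_n\beta-\varepsilon_{n+1}\sigma^{n-1}(\alpha-\beta).$$
The operators $\ell_1Y$ and $\ell_2Y$ are normal and have the same kernel. So they have the same range, which forces $Y=0$. By Lemma 2(a), $\beta=0$, and then $\varepsilon_{n+1}\alpha=0$ for $n\ge2$.

Thus a non-zero $\mu$ is never of this form, and the proposition holds if $\mu=0$ and $\alpha\ne0$.

*Step 2. Suppose $\mu\ne0$.* By Step 1 and Lemmas 2(b) and 3, $K$ is not equivalent to a local operator, and $M(\omega v',\omega v)\ne0$ for some $v,v'$.

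Put $R_n=r_nS+s_nN^0$ and $X=r_n\sigma K-r_{n+1}K$. The split operators have the following parts, where bidegree $(0,2)$ is omitted:
$$
\begin{aligned}
\Pi_1^n&:\quad r_n(K\boxtimes1+1\boxtimes M),\\
\Pi_2^n&:\quad R_n\boxtimes1+s_nK\boxtimes M,\\
\tau^{(n)}&:\quad X\boxtimes1-\varepsilon_{n+1}\,1\boxtimes M,\\
a^{(n)}&:\quad(\sigma R_n-R_{n+1}-r_nKX)\boxtimes1+r_n(\varepsilon_{n+1}K-\varepsilon_n\sigma K)\boxtimes M.
\end{aligned}
$$
The part of bidegree $(2,1)$ of $\Pi_3^n$ is $r_nR_{n-1}\boxtimes M$. Apply Lemma 4 with $k=3$. The terms containing $KX$ cancel, leaving
$$r_n\sigma R_{n-1}-r_{n-1}\sigma R_n-r_nR_n+r_{n-1}R_{n+1}\sim s_nK(\varepsilon_{n+1}K-\varepsilon_n\sigma K).$$
After division by $s_n$, this reads
$$
\varepsilon_{n+1}(N^0-K^2)+\varepsilon_nK\sigma(K)-\varepsilon_{n-1}\sigma N^0\sim\frac{r_n^2-r_{n-1}r_{n+1}}{s_n}\,S.\tag{11}
$$

Let $Z=\mu\otimes K$. Then $K\mu=\mu^2+Z$ and $\mu\,\sigma(K)=\mu\,\sigma(\mu)+Z$. Hence, modulo local operators, $1-\sigma$ sends
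$$N^0\mapsto Z,\qquad K^2\mapsto2Z,\qquad K\sigma(K)\mapsto Z+\sigma Z,\qquad S\mapsto0.$$
Also $Z$ differs from $(\mu\otimes I)\otimes K$ by a local operator. Applying $1-\sigma$ to (11), we find that $\psi\otimes K$ is equivalent to a local operator, where
$$\psi=(\varepsilon_n-\varepsilon_{n+1})\,\mu\otimes I+(\varepsilon_n-\varepsilon_{n-1})\,I\otimes\mu .$$
By Lemma 3(b), $\psi=0$. By Lemma 2(b), $\varepsilon_n=\varepsilon_{n-1}$.

So $\varepsilon_n$ equals a constant $\varepsilon$ for large $n$, and (11) becomes
$$\varepsilon(\nu-\mu^2)\sim\varepsilon^2s_n^{-1}S.$$
If $\varepsilon\ne0$, then $s_n$ is not eventually constant. Hence $S\sim0$ and $\nu=\mu^2$, which contradicts (10). Thus $\varepsilon=0$.

*Step 3. An auxiliary fact.* From now on $\mu=0$ and $\alpha=0$, so that $M=0$. For $\xi\in\mathbb R^d$, put $\ell_\xi=\sum\xi_i\ell_i$ and $a_\xi=\sum\xi_ia_i$. Suppose that $a^{(n)}=g+\sigma Y$ for a functional $g$ on $\mathcal H^{\otimes2}$. On $\mathcal H^{\otimes(n-1)}$, the operator
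$$\ell_\xi Y\ell_\xi=a_\xi\ell_\xi-g(\xi\otimes\xi)$$
is normal, and its range lies in the range of $\ell_\xi$. So it vanishes on $\ker a_\xi$. That is,
$$
\zeta\in\mathcal H^{\otimes(n-1)},\quad a_\xi\zeta=0\quad\Longrightarrow\quad Y(\xi\otimes\zeta)=0.\tag{12}
$$

*Step 4. Suppose $M=0$ and $\nu=0$.* Then $w\ne0$ by (10). Moreover,
$$a^{(n)}=-r_{n+1}w+\sigma Y_n,\qquad Y_n=-\varepsilon_{n+1}w+\sigma Y_n,$$
the second identity holding on lengths at least $3$. Let $\zeta\in\mathcal H^{\otimes(n-1)}$ satisfy $a_i\zeta=0$. This equation and (12) give
$$e_i\otimes Y_{n-1}\zeta=r_nw(e_i\otimes\zeta),\qquad e_i\otimes Y_n\zeta=\varepsilon_{n+1}w(e_i\otimes\zeta).$$
Hence $r_nY_n=\varepsilon_{n+1}Y_{n-1}$ on each $\ker a_i$, and by (3) on all of $\mathcal H^{\otimes(n-1)}$. It follows that $\varepsilon_{n+1}r_{n-1}w$ has the form $\sigma\Theta$ on this space. By Lemma 2(a), $\varepsilon_{n+1}=0$ for large $n$.

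*Step 5. Suppose $M=0$ and $\nu\ne0$.* For $k=4$, equation (7) is
$$\sigma\Pi_4^n-\Pi_4^{n+1}=\Pi_2^{n-1}(\sigma\Pi_2^n-\Pi_2^{n+1}).$$
Here $\Pi_2^n$ splits into $R_n\boxtimes1+1\boxtimes\Pi_2^n$. The part of bidegree $(2,2)$ of $\Pi_4^n$ is
$$r_nS\boxtimes\Pi_2^{n-1}+s_nN^0\boxtimes\Pi_2^{n-2}.$$
The terms with first factor $\sigma S$ cancel. So by Lemma 4, for fixed $v,v'$ and large $n$, the operator
$$s_nY_{n-2}(\omega v',\omega v)\,\sigma N^0$$
is equivalent to a linear combination of $S$ and $N^0$. Applying $1-\sigma$, we see that $Y_{n-2}(\omega v',\omega v)\,\sigma\nu$ is a linear combination of $w$ and $\nu$. Comparing depths gives $Y_{n-2}(\omega v',\omega v)=0$.

All the $Y_n$ lie in the span of $S$ and $N$, so finitely many of these entries determine the rest. Hence for large $n$ all these entries of $Y_n$ vanish. By Lemma 3(c), $Y_n$ is then given by a functional on $\mathcal H^{\otimes2}$. We must show that it is zero.

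Suppose not, for some large $n$. We have $Y_n=-\varepsilon_{n+1}S+(s_n-s_{n+1})N$, and $S$ is local only if it is zero. So $N=\gamma S+b$ for a scalar $\gamma$ and a non-zero functional $b$ on $\mathcal H^{\otimes2}$. Then $\Pi_2^n=(r_n+\gamma s_n)S+s_nb$. The first summand is eventually independent of $n$, because $Y_n$ is eventually local. Hence for all large $n$,
$$a^{(n)}=\sigma\Pi_2^n-\Pi_2^{n+1}=g_n+s_n\sigma b,$$
where $g_n$ is a functional on $\mathcal H^{\otimes2}$.

Put $b_\xi=b(\xi\otimes\cdot)$, and take a real $\xi$ with $b_\xi\ne0$. By (12), the kernel of $a_\xi$ in $\mathcal H^{\otimes(n-1)}$ is contained in $\ker b_\xi\otimes\mathcal H^{\otimes(n-2)}$. Both spaces have codimension $d^{n-2}$, so they are equal. Thus for $\xi'\in\ker b_\xi$ and all $\zeta\in\mathcal H^{\otimes(n-2)}$,
$$0=a_\xi(\xi'\otimes\zeta)=g_{n-1}(\xi\otimes\xi')\,\zeta+s_{n-1}\,\xi\otimes b(\xi'\otimes\zeta).$$
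Taking $\zeta$ outside the range of $\ell_\xi$ shows that $g_{n-1}(\xi\otimes\xi')=0$. Therefore $b_{\xi'}=0$.

So the hyperplane $\ker b_\xi$ equals the proper subspace $\{\xi':b_{\xi'}=0\}$, and does not depend on $\xi$. The real vectors $\xi$ with $b_\xi\ne0$ span $\mathcal H$. Hence the $a_i$ have a non-zero common kernel, contrary to (3). ∎

**3.3. The remaining terms.** Let $\mathcal I\subset\mathbb C[t]$ be the ideal of those $p$ for which $pf$ is a polynomial. Equivalently, $p\in\mathcal I$ if and only if $\lambda_n[p]=0$ for large $n$.

**Proposition 2.** *The ideal $\mathcal I$ is generated by a polynomial of degree one or two which does not vanish at $0$. There are series $\mathbf V,F$ independent of $t$ with the following properties.*

(a) *$\mathbf V^t\equiv\mathbf V$ and $F^t\equiv F$ modulo $\mathcal I$, coefficient by coefficient.*

(b) *$z_j=\sum_iV_iB_{ij}$, where the $B_{ij}$ are polynomials of degree at most two.*

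(c) *$h_u=V_uF$ for all sufficiently long $u$.*

*Proof.* By (10), $Q_1$ or $Q_2$ has a non-zero entry $p(t)$. It has degree at most two and $p(0)=0$. By Proposition 1, $p$ is congruent to a constant modulo $\mathcal I$. Also $1\notin\mathcal I$, and $tq\in\mathcal I$ implies $q\in\mathcal I$. This proves the first claim.

By Proposition 1, $\varepsilon_{n+1}M=0$ and $Y_n=0$ for large $n$. So (8) and (9) are eventually fixed local operators, of depths at most $2$ and $3$. This means that
$$J_i(z_jg)=B_{ij}g\quad\text{for all }g\text{ of sufficiently high order},$$
where $B$ is a matrix of polynomials of degree at most two with $B(0)=I$. Define $\mathbf V=\mathbf zB^{-1}$, so that (b) holds. Then $J_i(V_jg)=\delta_{ij}g$ for such $g$. By (4) and Lemma 1(a), there is an $m_0$ such that
$$
h_{ju}=V_jh_u\qquad(|u|\ge m_0).\tag{13}
$$

We show by induction on $k$ that $[V_j^t]_{k+1}\equiv[V_j]_{k+1}$, and that $[F^t]_k$ is congruent to some $[F]_k$ independent of $t$. The case $k=0$ is trivial. Let $k\ge1$ and put $F'=\sum_{l<k}[F]_l$. Let $\beta_n=\lambda_n\bigl[[F^t]_k\bigr]$, and let $\delta_n$ be the derivation with
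$$\delta_n(z_j)=\lambda_n\bigl[[V_j^t]_{k+1}\bigr]-[V_j]_{k+1}.$$
We have $[h_u]_m=\lambda_m\bigl[[V^t_uF^t]_m\bigr]$. For $m\le|u|+k$, only finitely many different products of coefficients of $\mathbf V^t$ and $F^t$ occur here as $u$ varies. So for large $n$ and $|u|=n-k$, the induction hypothesis gives
$$h_u=V_uF'+\delta_n(z_u)+z_u\beta_n+(\text{terms of degree}>n).$$
The part of degree $n+1$ of (13) now reads
$$\delta_{n+1}(z_j)\,z_u=z_j\bigl\{(\delta_n-\delta_{n+1})(z_u)+z_u(\beta_n-\beta_{n+1})\bigr\}.$$
Hence for all large $n$ we have $\delta_n(z_j)=z_jb_{n,j}$, with $b_{n,j}$ homogeneous of degree $k$. The expression in braces equals $b_{n+1,j}z_u$, and each of its monomials begins with $z_{u(1)}$. Since $u(1)$ is arbitrary, $b_{n+1,j}=0$. So eventually $\delta_n=0$ and $\beta_n=\beta_{n+1}$. This proves (a).

By (a), the order of $h_u-V_uF$ minus $|u|$ tends to infinity with $|u|$. By (13), for $|u|\ge m_0$ this quantity does not change when letters are added to the left of $u$. So it is infinite for $|u|\ge m_0$, which is (c). ∎

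## 4. Generalized Meixner polynomials

**4.1. The general generating function.** Put $\iota=\sum_ie_i\otimes e_i$. For a vector $\xi$ and a functional $b$, write $\xi b$ for the operator $\zeta\mapsto b(\zeta)\xi$.

**Theorem 1.** *Let $d\ge2$, and let $\{P_u\}$ be the orthogonal polynomials of a faithful state on $\mathbb C\langle\mathbf x\rangle$. The following are equivalent.*

(a) *$\{P_u\}$ is a generalized Sheffer family.*

(b) *For some Sheffer generating function $(1-\mathbf x\cdot\mathbf V)^{-1}F$ and some series $E(\mathbf z)$,*
$$\sum_uP_u(\mathbf x)z_u=(1-\mathbf x\cdot\mathbf V)^{-1}F+E .$$

(c) *There are operators $T_i$ on $\mathcal H$ and $C$ on $\mathcal H^{\otimes2}$, and functionals $b$ on $\mathcal H$ and $c$ on $\mathcal H^{\otimes2}$, such that on $\mathcal H^{\otimes n}$,*
$$
\tau_i=\begin{cases}T_i+e_ib,&n=1,\\T_i\otimes1,&n\ge2,\end{cases}\qquad\quad
\sum_i\ell_ia_i=\begin{cases}C+\iota c,&n=2,\\C\otimes1,&n\ge3.\end{cases}
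$$

*In this case every kernel in* (a) *is rational, with denominator of degree at most two. Moreover $E=b+c$, and the family is Sheffer if and only if $b=0$ and $c=0$.*

For $E=0$, the recursion in (c) is that of [Ans08, Theorem 6].

*Proof.* (a)⇒(b). Condition (b) is invariant under translation of $\mathbf x$, so we may use Proposition 2. That proposition also gives the assertion about the kernel.

On series without constant term, define $\Delta_i$ by
$$\Delta_i(z_jg)=J_i(z_jg)-B_{ij}g.$$
It maps degree $n$ into degrees $n$ and $n+1$. Put $E_u=h_u-V_uF$, a series of order greater than $|u|$. By (4),
$$
J_iE_{ju}+\Delta_i(V_{ju}F)=\delta_{ij}E_u.\tag{14}
$$
If all $E_u$ vanish, we are done. Otherwise let $m$ be the largest length of a word with $E_u\ne0$, which exists by Proposition 2(c).

Equation (14) for $|u|>m$ shows that $\Delta_i$ vanishes on all series of order at least $m+2$. For $|u|=m$ it then gives $\Delta_iz_{ju}=\delta_{ij}E_u$. So the $E_u$ with $|u|=m$ are polynomials. Let $q\ge m+1$ be their largest degree. Every element of the range of $\Delta_i$ is a polynomial of degree at most $q$.

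Suppose $m\ge1$. Choose a word $ju$ of length $m$ with $\deg E_{ju}=q$, and take $i\ne j$. By Lemma 1(b), $\deg J_iE_{ju}=q+1$, which contradicts (14). So $m=0$, and (b) holds with $E=E_\emptyset$.

(b)⇒(a). Note that $E(0)=0$. Take
$$f(t)=1+\frac1{1-t},\qquad A=1+E,\qquad\mathbf U=AF^{-1}\mathbf V,\qquad W=1-AF^{-1}.$$
Then $f(L)A=1+E+(1-\mathbf x\cdot\mathbf V)^{-1}F$, which is (2).

(b)⇔(c). By transposition, (c) says that
$$
J_i(z_jg)=B_{ij}g+\delta_{ij}g(0)E\quad\text{for all }g,\tag{15}
$$
where $E=b+c$, the $B_{ij}$ have degree at most two, and $B(0)=I$. With $\mathbf V=\mathbf zB^{-1}$, equation (15) is equivalent to
$$J_i(V_jg)=\delta_{ij}(g+g(0)E).$$

If (b) holds, this identity is true for $g=V_uF$ by (4), and hence for all $g$. Since $J_i$ raises degree by at most one, (15) forces $B_{ij}$ and $E$ to have degree at most two. So (c) holds.

Conversely, assume (15) and put $F=h_\emptyset-E$. By (4) and Lemma 1(a), we get $h_j=V_jF$, and $h_{ju}=V_jh_u$ for $u\ne\emptyset$. This is (b).

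Finally, (15) determines $B$ and $E$ uniquely, which gives the last assertion. ∎

**4.2. Boolean type and free type.**

**Theorem 2.** *Let $d\ge2$, and let $\{P_u\}$ be the orthogonal polynomials of a faithful state $\varphi$ on $\mathbb C\langle\mathbf x\rangle$. The following are equivalent.*

(a) *For some kernel $f$, they have a generating function* (2) *of Boolean type, $f(\mathbf x\cdot\mathbf U)A$.*

(b) *For some kernel $f$, they have a generating function* (2) *of free type, $f(\mathbf x\cdot\mathbf U+W)$.*

(c) *They are Boolean, equivalently free, Sheffer polynomials.*

*If in addition $\varphi$ has a MOPS, zero means and identity covariance, then each condition says that $\varphi$ is a free Meixner state.*

*Proof.* Condition (c) implies (a) and (b), with the resolvent kernel, by (1).

Conversely, assume (a) or (b). Translate the variables as in Section 3.1, which preserves both types. Let $t_0\ne0$ be a root of the generator of $\mathcal I$. Replacing $f(t),\mathbf U,W,A$ by $f(t_0t),\mathbf U^{t_0},W^{t_0},A^{t_0}$ leaves the polynomials unchanged, so we may assume $t_0=1$. Then $\mathbf V=\mathbf V^1$ and $F=F^1$ by Proposition 2(a). The proof of Theorem 1 gives
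$$
\sum_uP_uz_u=(1-L)^{-1}A+E,\qquad\deg E\le2.\tag{16}
$$
We must show that $E=0$.

*Boolean type.* For $|u|=m$ and $k\ge1$,
$$[V^t_uF^t]_{m+k}=t^k[U_uA]_{m+k},\qquad[h_u]_{m+k}=\frac{f_m}{f_{m+k}}[U_uA]_{m+k}.$$
By Proposition 2(a), $[U_uA]_{m+k}\ne0$ implies $t^k-1\in\mathcal I$. By Lemma 1(b), for each $u$ there are arbitrarily large $k$ with $[U_uA]_{m+k}\ne0$. So the exponents $k$ with $t^k-1\in\mathcal I$ are the multiples of some $q\ge1$, and $f_{n+q}=f_n$ for large $n$.

By (16), $h_u-U_uA$ is a polynomial. Hence for every $m\ge0$ there are arbitrarily large multiples $k$ of $q$ with $f_m=f_{m+k}$. The whole sequence $(f_m)_{m\ge0}$ therefore has period $q$. It follows that $h_u=U_uA$ for all $u$, so $E=0$.

*Free type.* Here $P_j=x_j$. Since $\varphi[P_j]=0$, the translation used above was real, and the variables are still self-adjoint. Put $w_{jj}=w(e_j\otimes e_j)$. From $\varphi[P_{jj}]=0$ we get
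$$r_2w_{jj}=-\varphi[x_j^2]\ne0.$$
Since $[F^t]_2=tw$, Proposition 2(a) gives $t-1\in\mathcal I$. After multiplying $f$ by a constant, we have $f(t)=p(t)+(1-t)^{-1}$ for a polynomial $p=\sum p_nt^n$. Subtracting (16) from (2) gives
$$
p(L)=\sum_up_{|u|}P_uz_u+E.\tag{17}
$$
If $p$ is constant, then $E=0$. Suppose instead that $p$ has degree $k\ge1$.

The coefficient of $x_j^k$ in (17) gives $U_j^k=z_j^k$. So $U_j$ commutes with $z_j^k$, hence is a series in $z_j$ alone, and therefore $U_j=z_j$. If $k\ge2$, the coefficient of $x_j^{k-1}z_j^{k+1}$ is $kp_kw_{jj}\ne0$ on the left of (17) and zero on the right. So $k=1$.

Now (17) says that $E=p_1W$, so $W=w$ is quadratic. Then
$$B_{ij}=\delta_{ij}-(D_iw)z_j,\qquad h_\emptyset=(1-w)^{-1}+p_1w.$$
By (15), $J_ig=D_ig-(D_iw)g$ for $g$ of order at least two. Therefore
$$[J_ih_\emptyset]_3=D_i(w^2)-(1+p_1)(D_iw)w=-p_1(D_iw)w\ne0,$$
contrary to (4). Thus $p$ is constant and $E=0$. ∎

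**4.3. The states.** We now determine which data occur in Theorem 1(c). The Favard-type argument at the start of the proof is standard; compare [BC04] and [Ans08, Proposition 3]. In this subsection, adjoints and positivity refer to the standard inner product of $\mathcal H^{\otimes n}$.

**Theorem 3.** *Let $d\ge2$. The faithful states with zero means and identity covariance whose orthogonal polynomials form a generalized Sheffer family correspond bijectively, through Theorem 1(c), to data of the following two kinds.*

(I) *$c=0$; the operator $C$ is positive definite; $C\otimes I$ commutes with $I\otimes C$; and $C(T_i\otimes I)$ and $T_i+e_ib$ are Hermitian for all $i$.*

(II) *$b=0$; each $T_i$ is a real scalar; $C=\Gamma\otimes I$ with $\Gamma$ positive definite; and $c=\kappa\iota^*$ for a real $\kappa\ne0$ with $1+\kappa\operatorname{tr}(\Gamma^{-1})>0$.*

*Proof.* The normalization says that $\tau_ie_\emptyset=0$ and $a_ie_j=\delta_{ij}$. Since $a_i$ is adjoint to $\ell_i$ for the inner product of the state, the Gram matrices $G_n$ of the polynomials of degree $n$ satisfy
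$$G_1=I,\qquad G_2=C+\iota c,\qquad G_n=(I\otimes G_{n-1})(C\otimes1)\quad(n\ge3).$$
So it is necessary that all these $G_n$ be positive definite and all $G_n\tau_i$ be Hermitian.

These conditions are also sufficient. They make the operators $X_i=\ell_i+\tau_i+a_i$ symmetric for the inner product defined by the $G_n$. The map $p\mapsto p(\mathbf X)e_\emptyset$ is a bijection which preserves leading terms. Hence the vector state of $e_\emptyset$ is faithful and has the prescribed recursion.

Suppose $c=0$. The conditions for $n\le3$ imply (I). Conversely, under (I), $G_n$ is a product of commuting positive definite copies of $C$. For $n\ge2$, $G_n\tau_i$ is the product of $C(T_i\otimes I)$ with the remaining copies, which commute with it. So it is Hermitian.

Suppose $c\ne0$, and let
$$\mathcal Y=\{Y\in\operatorname{End}\mathcal H:\ (I\otimes Y)C=C^*(I\otimes Y)\}.$$
For $n\ge2$, both $G_n$ and $G_{n+1}$ are Hermitian, so $G_n\in\mathcal Y\otimes\operatorname{End}\mathcal H^{\otimes(n-1)}$. Since $C\otimes I=(I\otimes G_2)^{-1}G_3$, both $C$ and $\iota c=G_2-C$ lie in $\mathcal Y\otimes\operatorname{End}\mathcal H$.

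Choose $k$ with $\gamma=c(\cdot\otimes e_k)\ne0$. Then $\xi\gamma\in\mathcal Y$ for every $\xi\in\mathcal H$. So $C^*$ preserves every subspace $\mathcal H\otimes\xi$, and hence $C=\Gamma\otimes I$. Now $G_n=\Gamma^{\otimes(n-2)}\otimes G_2$, so $\Gamma$ is positive definite. Then $\iota c$ is Hermitian, so $c=\kappa\iota^*$ with $\kappa$ real. The operator $G_2=\Gamma\otimes I+\kappa\iota\iota^*$ is positive definite exactly when $1+\kappa\operatorname{tr}(\Gamma^{-1})>0$.

Since $G_3\tau_i$ is Hermitian, so is $\Gamma T_i$. Since $G_2\tau_i$ is Hermitian, so is $\iota\iota^*(T_i\otimes I)$, which means that $T_i$ is a real scalar. Finally $e_ib$ is Hermitian for all $i$, so $b=0$. Thus (II) holds. Conversely, the same formulas show that (II) implies all the required conditions. ∎

**4.4. Examples.**

**Example 1.** The class in Theorem 1 is larger than the class in Theorem 2, even among states with a MOPS. Take $d=2$ and
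$$C=\begin{pmatrix}1&0\\0&2\end{pmatrix}\otimes I,\qquad T_1=0,\qquad T_2=\begin{pmatrix}0&2\\1&0\end{pmatrix},\qquad b=e_1^*,\qquad c=0.$$
These data are of kind (I), and all the $G_n$ are diagonal. Since $b\neq0$, the state is not free Meixner.

**Example 2.** Kernels with two poles occur. The orthogonal polynomials of a free semicircular system have the ordinary generating function $(1-\mathbf x\cdot\mathbf z+\mathbf z\cdot\mathbf z)^{-1}$. For $q>0$, $q\ne1$, put
$$A=(1-q\,\mathbf z\cdot\mathbf z)^{-1},\qquad L=A\bigl(\mathbf x\cdot\mathbf z-(1+q)\,\mathbf z\cdot\mathbf z\bigr).$$
Then $(1-sL)^{-1}A=(1-s\,\mathbf x\cdot\mathbf z+s^2\,\mathbf z\cdot\mathbf z)^{-1}$ for $s=1$ and $s=q$. So (2) holds with $f(t)=(1-t)^{-1}+(1-qt)^{-1}$.

**Example 3.** For $d=1$, the Hermite polynomials $H_n$ have the generating function $\exp(xz-z^2/2)$. It is of both types, so Theorems 1 and 2 fail.

They also fail for $d\ge2$ without faithfulness. Let $\mathcal E$ and $\mathcal O$ be the even and odd polynomials in a standard Gaussian variable $y$. On $\mathcal E\oplus(\mathcal O\otimes\mathcal H)$, define symmetric operators by
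$$X_ip=yp\otimes e_i,\qquad X_i(q\otimes e_j)=\delta_{ij}\,yq\qquad(p\in\mathcal E,\ q\in\mathcal O).$$
Let $\{P_u\}$ be generated by $\exp(\mathbf x\cdot\mathbf z)\exp(-\mathbf z\cdot\mathbf z/2)$, with kernel $\exp$. On $\mathcal E$ we have $(\mathbf X\cdot\mathbf z)^2=y^2\,\mathbf z\cdot\mathbf z$. So for $|u|=n$, the vector $P_u(\mathbf X)1$ is a multiple of $H_n(y)$ or of $H_n(y)\otimes e_{u(1)}$, according to the parity of $n$. Thus polynomials of different degrees are orthogonal in the vector state of $1$. The kernel is not rational. The family is not Sheffer either, since $P_{1\cdots1}=H_n(x_1)$.

## Appendix. Splitting at a marker

*Proof of Lemma 4.* After the substitution, each side of (7) is a linear combination of products of operators $\Pi_l^m$ and $\sigma\Pi_l^m$. Each product lowers length by $k\le4$. Expand every factor as a sum over cuttings into blocks, as in Section 3.1. A product then becomes a sum of terms, each of which is a composition of layers.

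In a layer, a one-letter block to which $\mathbf U^t$ is applied acts as the identity. Call all other non-empty blocks *active*. An active block which lowers length by $j\ge1$ has at most $j+1\le2j$ input letters. So in each term, at most $8$ letters of the input word ever enter an active block. The other letters *survive*. A surviving letter is unchanged, and moves left by the total drop in length of the active blocks to its left. This displacement lies between $0$ and $4$.

Let $|u|-|u'|=2$, and let $y$ be a non-empty word. Consider a term which contributes to the entry
$$
(u'\omega y\omega v',\ u\omega y\omega v).\tag{18}
$$
Each copy of $\omega$ contains the letter $2$ nine times, so in each copy at least one of these letters survives. Its displacement differs from $2$ by at most $2$. Every letter $2$ in $\omega$ has two letters $1$ on either side, so the displacement must be exactly $2$. Thus there are surviving letters on both sides of $y$ with equal displacements, and no active block lies between them. Hence all of $y$ survives, with displacement $2$.

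The terms in which $y$ survives are obtained by choosing, in each layer, a cutting to the left of $y$ and a cutting to the right of $y$. The left cutting has no block for $A^t$. For a factor $\sigma\Pi_l^m$, it also leaves the first letter untouched. These choices are exactly the terms of the split product, and displacement $2$ selects bidegree $(2,k-2)$.

Let $\Xi_n$ be the difference of the two operators in the statement of the lemma. We have shown that $\Xi_n(u'\omega,u\omega)$ equals the entry (18) of the difference of the two sides of (7). If $|u|\le n-|v|-2|\omega|$, we can choose $y$ so that the input word has length $n+1$. Then $\Xi_n(u'\omega,u\omega)=0$ by (7).

All the $\Xi_n$ lie in one finite-dimensional space, spanned by finitely many products of the coefficients of $Q^0_i$ and $\sigma Q^0_i$ with $i\le2$. On this space, the functionals $\Xi\mapsto\Xi(u'\omega,u\omega)$ are spanned by finitely many of them. So for large $n$ they all vanish on $\Xi_n$, and $\Xi_n\sim0$. ∎
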